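# Bandits with Global Costs: Balancing Adversarial Loads under the Generalized Gini Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online load balancing in which the learner sends each job to one of $K$ machines and sees only the cost incurred there. The costs are chosen by an adversary. The learner has to keep a norm $N$ of the accumulated loads close to that of the best fixed mixture of machines. We give an algorithm whose regret is $\tilde O(N(\mathbf 1)\sqrt{T/K})$ with high probability for every monotone norm. Up to logarithms, this is optimal for the sum of the $m$ largest loads, for each $2\le m\le K$. For a Generalized Gini Index with strictly decreasing weights, a second algorithm does better. If the largest weight is at most three quarters of the total, its expected regret on any fixed cost sequence is, for large $T$, within a factor $O(\ln K)$ of the full-information minimax regret.

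## 1 Introduction

In the adversarial multi-armed bandit problem, a learner repeatedly selects one of $K$ arms, pays the cost of that arm, and learns nothing about the others. Its performance is the sum of the costs paid. The missing information has a well-known price: over $T$ rounds the regret is of order $\sqrt{KT}$, compared with $\sqrt{T\ln K}$ when all costs are revealed (Auer et al., 2002).

When the arms are servers, workers or battery cells, it also matters how the cost is spread among them. Even-Dar et al. (2009) therefore introduced learning with *global costs*, where the learner is charged a norm of the vector of accumulated loads. Regret bounds of order $\sqrt T$ are known for this problem (Rakhlin et al., 2011; Liu et al., 2020; Kwon, 2021). They require the learner to observe the cost of every machine in every round, including the machines it does not use. Under bandit feedback, uniform exploration leads to regret of order $T^{2/3}$, and algorithms for bandits with vector costs lose a multiplicative factor (Kesselheim and Singla, 2020; Kesselheim et al., 2023). As far as we know, it has remained open whether the order $\sqrt T$ can be kept for a general norm, and at what price in $K$.

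In this paper we show that it can be kept for every monotone norm $N$, with regret $\tilde O(N(\mathbf 1)\sqrt{T/K})$. We then turn to the Generalized Gini Index (GGI) of Weymark (1981), which applies non-increasing weights to the sorted loads. Equal weights give the classical bandit problem and its factor $\sqrt K$. We prove that as soon as the weights are strictly decreasing, by however small a margin, the coefficient of $\sqrt T$ falls to $O(\ln K)$. For the weights of the classical Gini index, scaled so that the largest is $1$, the minimax regret is $\tilde\Theta(\sqrt T)$ for $T\ge K^4$ under either kind of feedback.

Our approach has parallels with the analysis of stochastic multi-objective bandits by Busa-Fekete et al. (2017). They optimize a plug-in estimate of the GGI over a simplex whose truncation is gradually relaxed. The estimate is poor on rarely pulled arms. Its error *along the trajectory* is nevertheless small, because the error of an arm is weighted by the probability of pulling it. They also exploit the fact that the objective has sharp minima. We study the GGI under adversarial costs, and use their trajectory argument in Corollary 1. Our estimates of the adversary's costs are never shown to be accurate, and their effect is bounded by sums that telescope along the trajectory.

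Sections 2–5 introduce the model, the GGI, the benchmark and the regret. Section 6 treats arbitrary norms, and Section 7 treats strictly decreasing weights. Lower bounds follow in Section 8, earlier work is discussed in Section 9, and Section 10 concludes. The longer proofs are in the supplementary material.

## 2 Formal setup

There are $K\ge2$ arms and $T\ge K$ rounds, with $T$ known. In round $t$ the adversary fixes a cost vector $\ell^{(t)}\in[0,1]^K$. The learner draws an arm $k_t\in[K]=\{1,\dots,K\}$ and observes only $c_t=\ell^{(t)}_{k_t}$. An *adaptive* adversary may use everything that happened before round $t$. An *oblivious* one fixes the whole sequence in advance. The load vector and the total cost vector are

$$X=\sum_{t=1}^T c_t\,e_{k_t},\qquad L=\sum_{t=1}^T\ell^{(t)} .$$

Loads are evaluated by a known norm $N$ that is *monotone*: $N(x)\le N(x')$ whenever $|x_k|\le|x'_k|$ for all $k$. We put $W=N(\mathbf 1)$.

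Inequalities, quotients and the product $\odot$ of vectors are taken componentwise. We write $\Delta_K$ for the probability simplex and $y(S)=\sum_{k\in S}y_k$. The notation $O(\cdot)$ hides absolute constants only, and $\tilde O(\cdot)$ also hides logarithmic factors. Convex programs in the algorithms are assumed to be solved exactly.

## 3 Generalized Gini Index

Let $1=w_1\ge w_2\ge\dots\ge w_K\ge0$. For $x\ge0$ with sorted components $x_{(1)}\ge\dots\ge x_{(K)}$, the GGI is

$$G_w(x)=\sum_{j=1}^K w_jx_{(j)} .$$

Applied to absolute values, it is a monotone norm. Put $W_j=w_1+\dots+w_j$ and $W_0=0$, so that $W=W_K$. Define

$$P=\{y\ge0:\ y(S)\le W_{|S|}\text{ for all }S\subseteq[K]\}.$$

Summation by parts gives $y\cdot x\le G_w(x)$ for $y\in P$ and $x\ge0$. Every permutation of $w$ lies in $P$, so

$$G_w(x)=\max_{y\in P}\,y\cdot x\qquad(x\ge0).\tag{1}$$

The *top-$m$ norm* has $m$ weights equal to $1$ and the others equal to $0$. The *Gini weights* are $w_j=(2(K-j)+1)/(2K-1)$.

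Let $g=\min_{j<K}(w_j-w_{j+1})$. The condition $g>0$ says that every small transfer from a heavier to a lighter machine strictly lowers the cost. It implies that few constraints of $P$ can be nearly tight at the same point. To state this, fix an ordering of the components of $y$ from largest to smallest, and call its $K$ nonempty initial segments *prefixes*.

**Lemma 1.** *Let $g>0$ and $r>0$, and suppose that $\zeta(r):=2K^3e^{-rg/(2W)}\le K$. Then every $y\in P$ satisfies*

$$\sum_{S\ne\emptyset,\ S\text{ not a prefix}}\Big(\frac{y(S)}{W_{|S|}}\Big)^r\le\zeta(r).$$

## 4 Optimal policy

A fixed mixture $\alpha\in\Delta_K$ produces the loads $\alpha\odot L$. The best value in hindsight is

$$C^*(L)=\min_{\alpha\in\Delta_K}N(\alpha\odot L).$$

We use a dual description of this value. Let $Q\subset\mathbb R_+^K$ be compact, convex and closed downwards, and let it contain a positive vector. For $L>0$ put $\Psi_Q(L)=\max\{c:\ c/L\in Q\}$.

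**Lemma 2.**

1. *The function $\Psi_Q$ is monotone, positively homogeneous and superadditive, and hence concave.*
2. *We have $C^*=\Psi_Q$ for $Q=\{y\ge0: y\cdot x\le N(x)\text{ for all }x\ge0\}$. For the GGI this set is $P$. By continuity, $C^*$ has the properties in part 1 on all of $\mathbb R_+^K$.*
3. *For $\alpha\in\Delta_K$ and $b\ge0$,*
$$C^*(L)\le W\sum_k\alpha_k^2L_k,\qquad C^*(L+b\mathbf 1)\le C^*(L)+bW .$$

The concavity of $C^*$ is known (Rakhlin et al., 2011). Lemmas 1 and 2 are proved in Appendix A. Taking $\alpha$ uniform in part 3 shows that $C^*(L)\le WT/K$ for every cost sequence.

## 5 Regret

The regret of the learner is

$$R_T=N(X)-C^*(L).$$

We write $V_T^{\rm band}$ for the minimax value of $\mathbb E R_T$ against oblivious adversaries.

**Remark 1.** In the model of Even-Dar et al. (2009), the learner chooses $\alpha^{(t)}\in\Delta_K$, receives the load $\alpha^{(t)}\odot\ell^{(t)}$, and sees all of $\ell^{(t)}$. Let $V_T^{\rm full}$ be the minimax regret there. Such a learner can imitate a bandit algorithm by playing $\alpha^{(t)}_k=\mathbb P(k_t=k)$, which depends only on earlier cost vectors. Its load is then $\mathbb EX$. Since $N(\mathbb EX)\le\mathbb EN(X)$, we have $V_T^{\rm full}\le V_T^{\rm band}$.

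**Remark 2.** Exploring uniformly at rate $\gamma$ estimates all of $L$ to accuracy of order $\sqrt{T/\gamma}$ and costs order $\gamma T$. The best trade-off is $T^{2/3}$. This is why we do not aim for uniformly accurate estimates.

## 6 Learning algorithm based on proportional fairness

### 6.1 PFR

Algorithm 1, Proportionally Fair Refilling (PFR), gives arm $k$ a weight $1/z_k$, which shrinks whenever the arm incurs a cost. When the total weight drops below one, all weights are raised. The relative increases follow the proportionally fair point of the unit ball of $N$. This is the only place where the norm enters.

The weights are truncated from below at $1/Z_k$. When an update would cross this limit, the limit gives way by only a fraction $1/M$ of the excess.

> **Algorithm 1: PFR($\delta$)**
>
> Set $\lambda=\ln(3KT/\delta)$, $M=1+8\lambda$, $\eta=\min\{1,\lambda\sqrt{K/T}\}$ and $z=Z=\mathbf 1$. In each round $t$:
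>
> 1. While $\sum_k1/z_k<1$, perform a *refill*:
>    - let $x$ maximize $\sum_k(\ln x_k)/z_k$ subject to $x>0$ and $N(x)\le1$;
>    - set $u=\eta x/\|x\|_\infty$ and $z\leftarrow z/(\mathbf 1+u)$.
> 2. Draw $k=k_t$ with probability proportional to $1/z_k$, and observe $c_t$.
> 3. Set $z^+=z_k(1+\eta c_t)$, then $Z_k\leftarrow Z_k+(z^+-Z_k)_+/M$, then $z_k\leftarrow\min\{z^+,Z_k\}$.

A refill occurs only when every $z_k>1$, and line 3 never decreases $z_k$. Hence $1/2\le z_k\le Z_k$ at all times. Each refill lowers $\sum_k\ln z_k$ by at least $\ln(1+\eta)$, and each round raises it by at most that amount. So there are at most $T+K/\eta\le2T$ refills in total.

### 6.2 Regret analysis

**Theorem 1.** *For every monotone norm, every adaptive adversary and every $\delta\in(0,1)$, PFR satisfies, with probability at least $1-\delta$,*

$$R_T\le 61\,W\lambda\Big(\sqrt{T/K}+\lambda\Big),\qquad\lambda=\ln(3KT/\delta).$$

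The proof has four steps. Sums over refills are written $\sum_{\rm ref}$. In the term belonging to a refill or a round, $z$ denotes its value just before that refill or draw. In the lemmas, $Z$ denotes the final value. Define

$$\widehat L_k=\sum_{t:\,k_t=k}c_tz_k .$$

Arm $k$ is drawn with probability at most $1/z_k$. So the increment of $\widehat L_k$ in round $t$ has conditional mean at most $\ell_k^{(t)}$.

**Step 1.** The norm of a refill is at most the benchmark value of a matching cost vector.

**Lemma 3.** *Every refill satisfies $N(u)\le C^*(u\odot z)$.*

*Proof.* The maximizer $x$ has $N(x)=1$. By first-order optimality and homogeneity, every $x'\ge0$ satisfies

$$\sum_k\frac{x'_k}{x_kz_k}\le N(x')\sum_k\frac1{z_k}\le N(x').$$

Taking $x'=\alpha\odot x\odot z$ with $\alpha\in\Delta_K$ gives $C^*(x\odot z)\ge1=N(x)$. The vector $u$ is a positive multiple of $x$. ∎

**Step 2.** Along the trajectory, the refills cover the loads and are paid for by the estimates.

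**Lemma 4.** *For every arm $k$,*

$$\frac{\eta X_k}{1+\eta}\le\sum_{\rm ref}u_k+M\ln Z_k,\qquad \sum_{\rm ref}u_kz_k\le(1+\eta)\big(\eta\widehat L_k-(M-1)Z_k+M\big).$$

**Step 3.** The estimate $\widehat L_k$ is noisy if arm $k$ has had a small weight. In that case $Z_k$ is large, and the negative term in Lemma 4 absorbs the error.

**Lemma 5.** *With probability at least $1-\delta$, every arm satisfies*

$$\ln Z_k\le\lambda,\qquad \eta\widehat L_k-(M-1)Z_k\le\eta(1+\eta)L_k .$$

Lemmas 4 and 5 are proved in Appendix B. Neither depends on the norm used in the refills.

**Step 4.** On the event of Lemma 5, the first inequality of Lemma 4 gives

$$N(X)\le\frac{1+\eta}{\eta}\Big(\sum_{\rm ref}N(u)+MW\lambda\Big).\tag{2}$$

Lemma 3, superadditivity, the second inequalities of Lemmas 4 and 5, and Lemma 2(3) give

$$\sum_{\rm ref}N(u)\le C^*\Big(\sum_{\rm ref}u\odot z\Big)\le(1+\eta)\big(\eta(1+\eta)C^*(L)+MW\big).\tag{3}$$

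Hence $N(X)\le(1+\eta)^3C^*(L)+MW(4+2\lambda)/\eta$. Since $\eta\le1\le\lambda$ and $M\le9\lambda$,

$$R_T\le7\eta WT/K+54W\lambda^2/\eta .$$

Substituting $\eta$ proves Theorem 1. ∎

### 6.3 Unknown cost profiles

The method also applies when each arm affects $D$ objectives in an unknown way. Suppose that arm $k$ has an unknown distribution on $[0,1]^D$ with mean $\mu_k$. In round $t$ the learner observes $c_t$ and a fresh sample $Y_t$ from the distribution of arm $k_t$, and it incurs the vector $c_tY_t$. When all $\ell_k^{(t)}$ equal $1$, this is the stochastic model of Busa-Fekete et al. (2017).

**Corollary 1.** *Let $G$ be a monotone norm on $\mathbb R^D$ with $G(\mathbf 1)=1$. There is an algorithm such that, against every adaptive adversary and with probability at least $1-2\delta$,*

$$G\Big(\sum_tc_tY_t\Big)-\min_{\alpha\in\Delta_K}G\Big(\sum_k\alpha_kL_k\mu_k\Big)=O\big(\sqrt{KT}\,\ln(KDT/\delta)\big).$$

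The algorithm is PFR run with a plug-in norm. The proof is in Appendix C.

## 7 Learning algorithm for strictly decreasing weights

In this section $N=G_w$ and $g>0$. PFR lets every arm move independently of the others. By Lemma 1, however, the sets of arms that compete for optimality are nested, so a sample taken for one of them also informs the others. Our second algorithm uses this.

### 7.1 Gini-PI

For an integer $r\ge2$ define

$$F_r(y)=\Big(\sum_{S\neq\emptyset}\big(y(S)/W_{|S|}\big)^r\Big)^{1/r},\qquad Q_r=\{y\ge0:F_r(y)\le1\},\qquad\Psi_r(\Lambda)=\frac1{F_r(1/\Lambda)} .$$

Thus $\Psi_r=\Psi_{Q_r}$, and $\Psi_r$ is non-decreasing in $r$. Put

$$r_0=\big\lceil(2W/g)\ln(2K^4T)\big\rceil,\qquad s=(T/K)^{1/3}.$$

The function $r\zeta(r)$ decreases for $r\ge2W/g$, so $r\zeta(r)\le r_0/(KT)$ for all $r\ge r_0$. For such $r$, Lemma 1 gives $F_r^r\le K+1$ on $P$. Therefore

$$Q_r\subseteq P\subseteq(K+1)^{1/r}Q_r,\qquad\Psi_r\le C^* .\tag{4}$$

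Algorithm 2, Gini Plug-In (Gini-PI), keeps an estimate $\Lambda$ of the total costs and computes the plug-in policy $p$ for the smoothed benchmark $\Psi_r$. It then corrects $p$ in favor of arms whose current load is low. The correction comes from

$$\Phi_r(X,v)=\max_{y\in Q_r}\Big\{y\cdot X-\sum_kv_k\,\psi\Big(\frac{y_k}{v_k}-1\Big)\Big\},\qquad\psi(d)=4s\int_0^d\arctan(sx)\,dx .\tag{5}$$

The function $\psi$ is convex and nonnegative, with $\psi(0)=0$ and $|\psi'|\le2\pi s$. Finally, let $h(d)=1+d+d^2/2$.

> **Algorithm 2: Gini-PI**
>
> Set $\Lambda=\mathbf 1$, $X=0$ and $r=r_0$. In each round $t$:
>
> 1. While $\Psi_r(\Lambda)>r^2$, double $r$.
> 2. Set $v=\Psi_r(\Lambda)/\Lambda$ and $p=v\odot\nabla F_r(v)$.
> 3. Let $y$ attain the maximum in (5), and set $d=y/v-\mathbf 1$.
> 4. Draw $k=k_t$ with probability proportional to $a_k=p_k(1-d_k)_+$, and observe $c_t$.
> 5. Set $X_k\leftarrow X_k+c_t$ and $\Lambda_k\leftarrow\Lambda_k+c_th(d_k)/p_k$.

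Although $F_r$ has exponentially many terms, it can be evaluated with $\mathrm{poly}(K,r)$ arithmetic operations. Indeed, $\sum_{|S|=j}y(S)^r$ equals $r!$ times the coefficient of $u^jx^r$ in $\prod_k(1+ue^{xy_k})$.

### 7.2 Regret analysis

**Theorem 2.** *For every GGI with $g>0$ and every oblivious adversary, Gini-PI satisfies*

$$\mathbb ER_T=O\Big(\sqrt{\frac{WT}K}\,\ln K+W\Big(\frac TK\Big)^{1/3}\ln T+\frac Wg\ln K\ln^2T\Big).$$

Compared with Theorem 1, the leading term has $\sqrt W$ in place of $W$. The proof again has four steps.

**Step 1.** We first check that the sampling rule is well defined and that the estimates are not biased upwards.

**Lemma 6.** *In every round, $\sum_ka_k\ge1$ and $\mathbb E[1/p_{k_t}]\le2K$. At the end, $\mathbb E\Lambda\le L+\mathbf 1$.*

*Proof.* We have $v>0$ and $F_r(v)=1$. So $p>0$, and $\sum_kp_k=1$ by Euler's identity. Convexity and homogeneity give $\nabla F_r(v)\cdot y\le F_r(y)\le1$. This says that $\sum_kp_kd_k\le0$, and hence $\sum_ka_k\ge1$.

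Arm $k$ is therefore drawn with probability at most $p_k(1-d_k)_+\le2p_k$, which gives the second claim. The last claim follows from $(1-d)h(d)=1-d^2(1+d)/2\le1$ for $d\ge-1$. ∎

**Step 2.** Call $c_tv_{k_t}h(d_{k_t})$ the *charge* of round $t$. A *phase* is a maximal run of rounds that use the same $r$. For a given phase, let $A$ be its total charge. Let $X^\mp$ and $\Psi^\mp$ be the values of $X$ and $\Psi_r(\Lambda)$ before its first round and after its last round. Put $J=1+\ln(\Psi^+/\Psi^-)$. The charges account for the growth of the GGI.

**Proposition 1.** *In every phase,*

$$G_w(X^+)\le(K+1)^{1/r}\Big(G_w(X^-)+(1+s^{-2})A+6\pi sWJ\Big).$$

**Step 3.** The charges are in turn matched by the growth of the estimated benchmark. Here Lemma 1 is essential. It shows that the arm of rank $j$ has sensitivity about $r/j$ rather than $r$, so the errors add up to a harmonic sum.

**Proposition 2.** *In every phase, $\Psi^+\le2r^2$ and*

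$$A\le\Psi^+-\Psi^-+\tfrac52\big(2W+r(1+\ln K)\big)J+\frac{5r_0}{2KT}\sum_{t\text{ in the phase}}\frac1{p_{k_t}} .$$

Both propositions hold on every sample path. They are proved in Appendix D.

**Step 4.** Theorem 2 follows by summing over the phases and taking expectations. The calculation is in Appendix E.

## 8 Lower bounds

**Theorem 3.** *Let $T\ge K$.*

1. *For the top-$m$ norm with $2\le m\le K$, we have $V_T^{\rm band}\ge\frac{m}{560}\sqrt{T/K}$.*
2. *For every GGI with $W\ge4/3$, we have $V_T^{\rm full}\ge\frac1{128}\sqrt{WT/K}$.*

The proof is in Appendix F. The top-$m$ norm has $W=m$. Theorem 1 with $\delta=1/T$, together with the trivial bound $R_T\le WT$, therefore gives $V_T^{\rm band}=\tilde\Theta(m\sqrt{T/K})$ for these norms.

Part 2, Theorem 2 and Remark 1 give the following comparison of the two kinds of feedback.

**Corollary 2.** *For every GGI with strictly decreasing weights and $W\ge4/3$,*

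$$\frac1{128}\sqrt{\frac WK}\le\liminf_{T\to\infty}\frac{V_T^{\rm full}}{\sqrt T}\le\limsup_{T\to\infty}\frac{V_T^{\rm band}}{\sqrt T}\le O(\ln K)\sqrt{\frac WK}.$$

The Gini weights have $W=K^2/(2K-1)\ge4/3$ and $W/g=K^2/2$. Theorem 2 then gives $\tilde O(\sqrt T+K^2)$, so both minimax values are $\tilde\Theta(\sqrt T)$ for $T\ge K^4$. The assumption $g>0$ cannot be dropped, as part 1 with $m=K$ shows.

## 9 Related work

Even-Dar et al. (2009) solved the full-information problem through Blackwell approachability, and obtained regret $O(\sqrt T\ln K)$ for the maximum load. Rakhlin et al. (2011) improved this to $O(\sqrt{T\ln K})$. Liu et al. (2020) attained that bound in polynomial time and gave a reduction for monotone norms. Kwon (2021) treated general norms, with explicit bounds for $\ell_p$. Bernstein and Shimkin (2015) gave a response-based algorithm, and Even-Dar et al. (2010) studied stochastic costs. Azar et al. (2014) and Mannor et al. (2014) allow more general vector outcomes and use other benchmarks. These results assume that the costs of all actions are observed.

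With bandit feedback and stochastic costs, regret of order $\sqrt T$ was obtained by Agrawal and Devanur (2014) and by Busa-Fekete et al. (2017). Corollary 1 combines the optimism of the former with the trajectory argument of the latter. For arbitrary adversarial vector costs, Kesselheim and Singla (2020) and Kesselheim et al. (2023) give competitive ratios. Their model is broader than ours, but their guarantees do not give sublinear regret. Approachability under partial monitoring yields the order $T^{2/3}$ for polytopes in finite games (Kwon and Perchet, 2017).

Several of our tools are borrowed. The refill direction is the proportionally fair allocation of Kelly (1997), and the optimality condition in Lemma 3 underlies the factorization theorem of Lozanovskii (1969). For the sum of the loads, PFR is a variant of mirror descent with the logarithmic barrier (Foster et al., 2016). Cancelling estimation errors with a negative term in the largest inverse probability comes from Agarwal et al. (2017) and Lee et al. (2020). The maximization in (5) is a regularized leader over dual vectors, as in Abernethy et al. (2011) and Kwon (2021), here with a regularizer centered at the plug-in estimate. The two lower bounds adapt the arguments of Auer et al. (2002) and Abernethy et al. (2009).

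## 10 Conclusion and future work

We showed that learning with global costs admits regret $\tilde O(\sqrt T)$ under bandit feedback for every monotone norm. We determined the dependence on $K$, up to logarithms, for the top-$m$ norms with $m\ge2$. For large $T$ we also determined it for strictly decreasing GGI weights with $W\ge4/3$, where bandit feedback costs at most a logarithmic factor.

We do not claim that Theorem 1 is tight for every individual norm. In particular, the optimal dependence on $K$ for a general pattern of ties among the weights is not settled here. It would also be useful to extend Theorem 2 to adaptive adversaries.

---

# Supplementary material

## A Proofs of Lemmas 1 and 2

**Lemma 1.** Let $S$ be a set of size $j$ that is not a prefix. Let $S'$ be the prefix of size $j$, and put $m=|S\setminus S'|\ge1$. Then

$$2y(S)\le y(S)+y(S')=y(S\cup S')+y(S\cap S')\le W_{j+m}+W_{j-m}\le2W_j-gm^2 .$$

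The last step uses $w_{j+i}\le w_{j-m+i}-gm$ for $1\le i\le m$. It follows that $(y(S)/W_j)^r\le e^{-rgm/(2W)}$.

For each pair $(j,m)$ there are at most $K^{2m}$ such sets. The sum is therefore at most $K\sum_{m\ge1}(K^2e^{-rg/(2W)})^m$. The ratio of this series is at most $1/2$ by assumption, so the sum is at most $\zeta(r)$. ∎

**Lemma 2.** Monotonicity and homogeneity are immediate. Suppose that $c/L$ and $c'/L'$ lie in $Q$, with $c,c'>0$. The Cauchy–Schwarz inequality gives, in each component,

$$\frac{c+c'}{L+L'}\le\frac c{c+c'}\cdot\frac cL+\frac{c'}{c+c'}\cdot\frac{c'}{L'} .$$

So the left side lies in $Q$, which proves superadditivity.

For part 2, the inequality $C^*(L)\ge c$ means that $N(\alpha\odot L)\ge c\sum_k\alpha_k$ for all $\alpha\ge0$. With $x=\alpha\odot L$, this reads $(c/L)\cdot x\le N(x)$ for all $x\ge0$. For the GGI, the set in part 2 contains $P$ by (1). Testing it on indicator vectors shows that it equals $P$.

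For part 3, let $L>0$. The mixture proportional to $1/L$ has value $W/\sum_kL_k^{-1}$, which is at most $W\sum_k\alpha_k^2L_k$ by Cauchy–Schwarz. The case $L\ge0$ follows by continuity. The second inequality follows from $N(\alpha\odot(L+b\mathbf 1))\le N(\alpha\odot L)+bN(\alpha)$ and $N(\alpha)\le W$. ∎

## B Proofs of Lemmas 4 and 5

**Lemma 4.** Fix an arm and drop its index. Suppose that line 3 raises the limit from $Z'$ to $Z'+b$, with $b>0$. Then $z^+=Z'+Mb$, and the new value of $z$ is $Z'+b$. The truncation thus removes $(M-1)b$ from $z^+$. From $\ln z^+$ it removes

$$\ln\frac{1+Mb/Z'}{1+b/Z'}\le(M-1)\ln(1+b/Z'),$$

by Bernoulli's inequality. If the limit does not move, nothing is removed. Over the whole run, truncation therefore removes $(M-1)(Z-1)$ from $z$, and at most $(M-1)\ln Z$ from $\ln z$.

Telescoping $\ln z$, whose final value is at most $\ln Z$, gives

$$\sum_{t:\,k_t=k}\ln(1+\eta c_t)\le\sum_{\rm ref}\ln(1+u)+M\ln Z .$$

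The first inequality follows from $\ln(1+\eta c)\ge\eta c/(1+\eta)$ and $\ln(1+u)\le u$.

Telescoping $z$, whose final value is positive, gives

$$\sum_{\rm ref}\frac{uz}{1+u}\le1+\eta\widehat L-(M-1)(Z-1).$$

The second inequality follows from $u\le\eta$. ∎

**Lemma 5.** Each increase of $Z_k$ is at most $\eta c_tz_k$, so $Z_k\le1+\widehat L_k$. Also $\mathbb E\sum_k\widehat L_k\le KT$. By Markov's inequality, all $Z_k$ are at most $e^\lambda$, except with probability at most $KT/(e^\lambda-1)\le\delta/2$.

Fix $k$ and $b=2^j$ with $0\le j\le\lceil\lambda/\ln2\rceil$. Put

$$\xi_t=c_tz_k\,\mathbf 1(k_t=k,\ z_k\le b).$$

Then $0\le\xi_t\le b$, and the conditional mean of $\xi_t$ is at most $\ell_k^{(t)}$. Since $(1+\eta)^{\xi_t/b}\le1+\eta\xi_t/b$, the process

$$\prod_{\tau\le t}(1+\eta)^{\xi_\tau/b}\,e^{-\eta\ell_k^{(\tau)}/b}$$

is a nonnegative supermartingale. So, except with probability $e^{-2\lambda}$, we have $\ln(1+\eta)\sum_t\xi_t\le\eta L_k+2\lambda b$. This implies

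$$\eta\sum_t\xi_t\le\eta(1+\eta)L_k+4\lambda b .$$

There are at most $Ke^\lambda$ pairs $(k,j)$. The inequality therefore holds for all of them, except with probability at most $Ke^{-\lambda}\le\delta/3$.

On the intersection of the two events, choose $b$ with $Z_k\le b<2Z_k$. Then $\sum_t\xi_t=\widehat L_k$ and $4\lambda b\le(M-1)Z_k$. ∎

## C Proof of Corollary 1

Put $\lambda'=\ln(4KDT/\delta)$ and $\rho(n)=\sqrt{\lambda'/\max\{n,1\}}$. Let $n_k$ be the current number of pulls of arm $k$. Let $\widehat\mu_k$ be the average of its samples, with $\widehat\mu_k=0$ if $n_k=0$. For $x\ge0$ define

$$\widehat N(x)=G\Big(\sum_kx_k\big[(\widehat\mu_k-\rho(n_k)\mathbf 1)_++\mathbf 1/T\big]\Big),\qquad N(x)=G\Big(\sum_kx_k[\mu_k+\mathbf 1/T]\Big).$$

Both extend to monotone norms. Run PFR, using the current $\widehat N$ in each refill.

By the Hoeffding and Azuma inequalities, with probability at least $1-\delta$ we have $\|\widehat\mu_k-\mu_k\|_\infty\le\rho(n_k)$ for all arms at all times, and also

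$$\Big\|\sum_tc_t(Y_t-\mu_{k_t})\Big\|_\infty\le\sqrt{2T\lambda'} .$$

We work on this event and on the event of Lemma 5. Let $C^*$ and $W\le2K$ refer to $N$. The quantity in the corollary is at most $N(X)-C^*(L)+1+\sqrt{2T\lambda'}$.

For $x\ge0$ we have $\widehat N(x)\le N(x)\le\widehat N(x)+2\sum_kx_k\rho(n_k)$. Lemma 3, applied to $\widehat N$, thus gives

$$N(u)\le C^*(u\odot z)+2\sum_ku_k\rho(n_k).$$

Using this in (2) and (3) yields the bound of Theorem 1, plus at most $\frac4\eta\sum_k\sum_{\rm ref}u_k\rho(n_k)$.

Since $z_k\ge1/2$ and $\ln(1+u_k)\ge u_k/2$, the refills made while $n_k\le n$ satisfy $\sum u_k\le2+2\eta n$. Let $T_k$ be the final number of pulls. As $\rho$ is non-increasing, summation by parts gives

$$\sum_{\rm ref}u_k\rho(n_k)\le2\rho(0)+2\eta\sum_{n=1}^{T_k}\rho(n)\le2\sqrt{\lambda'}+4\eta\sqrt{\lambda'T_k}.$$

We have $K/\eta\le\sqrt{KT}$ and $\sum_k\sqrt{T_k}\le\sqrt{KT}$, so the extra term is $O(\sqrt{KT\lambda'})$. The total is $O(\lambda'\sqrt{KT}+K\lambda^2)$. The quantity being bounded is also at most $T$, and $\min\{T,K\lambda^2\}\le\lambda\sqrt{KT}$. ∎

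## D Errors along the trajectory

Fix a phase, and drop the subscript $r$. Consider a round with arm $k$ and cost $c$, in which $\Lambda$ becomes $\Lambda'$. Since $a_k>0$, we have $d_k\in[-1,1)$. Thus $h:=h(d_k)$ lies in $[1/2,5/2]$.

We split the update of $v$ into two moves:

$$\tilde v=\frac{\Psi(\Lambda)}{\Lambda'},\qquad v'=\theta\tilde v,\qquad\theta=\frac{\Psi(\Lambda')}{\Psi(\Lambda)}\ge1 .$$

The first move lowers component $k$ by some $\gamma\in[0,1]$ and leaves the others unchanged. The second rescales the vector. The vectors $v$, $\tilde v$ and $v'$ all lie in $Q_r\subseteq P$.

**Claim 1.** *Let $U$ be positively homogeneous, with $0\le U\le H$ on $P$. Then the sum of $U(v)-U(\tilde v)$ over the phase is at most $HJ$.*

*Proof.* We have

$$U(v)-U(\tilde v)=U(v)-U(v')+(1-1/\theta)U(v')\le U(v)-U(v')+H\ln\theta .$$

Both parts telescope. ∎

Taking $U(v)=\sum_iv_i$ shows that $\sum\gamma\le WJ$ over the phase.

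### D.1 Proof of Proposition 1

*Changing the load.* Let $y'$ attain $\Phi(X+ce_k,v)$, and put $d'=y'/v-\mathbf 1$. Then

$$\Phi(X+ce_k,v)-\Phi(X,v)\le cy'_k .$$

Adding the first-order optimality conditions of $y$ and $y'$ gives

$$\sum_i\big(\psi'(d_i')-\psi'(d_i)\big)(y_i'-y_i)\le c\,(y_k'-y_k).$$

Every term on the left is nonnegative. Hence $d'_k\le d_k$ or $\psi'(d'_k)-\psi'(d_k)\le1$. In both cases,

$$\arctan(sd_k')\le\arctan(sd_k)+\frac1{4s}.$$

Put $\tau=\tan(1/(4s))\le1/(3s)$. Since $sd_k\tau\le1/3$, the right side is below $\pi/2$. The addition formula for the tangent gives

$$d_k'-d_k\le\frac{\tau(1+s^2d_k^2)}{s(1-sd_k\tau)}\le\frac{s^{-2}+d_k^2}2 .$$

So $y_k'\le v_k(h+s^{-2}/2)\le(1+s^{-2})v_kh$. Changing the load therefore raises $\Phi$ by at most $1+s^{-2}$ times the charge.

*Changing $v$.* Fix any $y\in Q_r$. With $d=y_i/v_i-1$, the derivative of $v_i\psi(y_i/v_i-1)$ in $v_i$ is $\psi(d)-(1+d)\psi'(d)$. By convexity it is at most $\psi(-1)\le2\pi s$. Since $\psi\ge0$, it is at least $-2\pi sy_i/v_i$.

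The first move thus lowers the penalty in (5) by at most $2\pi s\gamma$. The second lowers it by at most $2\pi s\sum_iy_i\ln\theta\le2\pi sW\ln\theta$. These bounds are uniform in $y$. Over the phase, the moves of $v$ therefore raise $\Phi$ by at most $2\pi sW(2J-1)$.

*The ends of the phase.* At the start, $\Phi\le G_w(X^-)$ by (1) and (4). For $y,v\in Q_r$ the penalty is at most $2\pi s\|y-v\|_1\le4\pi sW$. So at the end, (1) and (4) give

$$G_w(X^+)\le(K+1)^{1/r}(\Phi+4\pi sW).$$

Combining these bounds and using $J\ge1$ proves the proposition. ∎

### D.2 Proof of Proposition 2

For $x\in[\tilde v_k,v_k]$, let $v^x$ be $v$ with component $k$ replaced by $x$. Then $F(v^x)\le1$ and $v^x\in P$. Define the non-decreasing functions

$$\xi(x)=\sum_{S\ni k}\frac{v^x(S)^{r-1}}{W_{|S|}^r},\qquad\varphi(x)=x^2\xi(x).$$

Since $F(v)=1$, we have $p_k=v_k\xi(v_k)$ and $\varphi(v_k)=v_kp_k$.

The points of the segment from $\Lambda$ to $\Lambda'$ have the form $\Psi(\Lambda)/v^x$. At such a point, the chain rule gives

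$$\partial_k\Psi=F(v^x)^{-r-1}\varphi(x)\ge\varphi(\tilde v_k).$$

The segment has length $ch/p_k$. Hence

$$cv_kh-\big(\Psi(\Lambda')-\Psi(\Lambda)\big)\le\frac{ch}{p_k}\big(\varphi(v_k)-\varphi(\tilde v_k)\big).\tag{6}$$

We now bound the derivative

$$\varphi'(x)=2x\xi(x)+(r-1)\sum_{S\ni k}\frac{x^2\,v^x(S)^{r-2}}{W_{|S|}^r}.$$

Let $j(x)$ be the rank of component $k$ in $v^x$. A prefix containing $k$ has $v^x(S)\ge j(x)\,x$. So the prefixes contribute at most $x\xi(x)/j(x)$ to the last sum. For the other sets we use $x\le v^x(S)$, and by Lemma 1 they contribute at most $\zeta(r)$. Since $x\xi(x)\le p_k$,

$$\varphi'(x)\le p_k\Big(2+\frac r{j(x)}\Big)+\frac{r_0}{KT}.$$

Let $U(v)=\sum_jv_{(j)}/j$. The derivative of $x\mapsto U(v^x)$ is $1/j(x)$ at all but finitely many points. Integrating, and using $ch\le5/2$ and $\gamma\le1$, we bound the right side of (6) by

$$\frac52\Big(2\gamma+r\big(U(v)-U(\tilde v)\big)+\frac{r_0}{KT\,p_k}\Big).$$

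All components of a vector in $P$ are at most $1$, so $U\le1+\ln K$ on $P$. Summing over the phase with Claim 1 gives the bound on $A$.

Finally, concavity of $\Psi$ gives $\Psi(\Lambda')-\Psi(\Lambda)\le\varphi(v_k)\,ch/p_k\le5/2$. Line 1 ensures that $\Psi(\Lambda)\le r^2$. So $\Psi^+\le r^2+5/2\le2r^2$. ∎

## E Proof of Theorem 2

Index the phases by $j$, where the exponent is $r_j=2^jr_0$, and omit indices that are never used. Phase $0$ is used, because $\Psi_{r_0}(\mathbf 1)\le C^*(\mathbf 1)\le1$. Let $\Psi_T$ be the final value of $\Psi_r(\Lambda)$. This value never decreases during the run, so

$$\sum_j(\Psi_j^+-\Psi_j^-)\le\Psi_T .$$

For $j\ge1$, line 1 gives $\Psi_j^->r_j^2/4$. Together with $\Psi_j^+\le2r_j^2$, this yields $J_j\le4$. It also shows that $\sum_jr_j\le2r_0+4\sqrt{\Psi_T}$, and that there are at most $\log_2(1+\Psi_T)$ phases with $j\ge1$. For phase $0$, monotonicity and homogeneity give $J_0\le1+\ln\|\Lambda\|_\infty$, where $\Lambda$ is the final estimate.

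Now unroll Proposition 1 over the phases. The terms of phase $j$ are multiplied by at most

$$\prod_{i\ge j}(K+1)^{1/r_i}\le(K+1)^{2/r_j}\le1+\frac{4\ln(K+1)}{r_j}\le3,$$

where we used $r_0\ge2\ln(K+1)$. Insert Proposition 2 and use $(\Psi_j^+-\Psi_j^-)/r_j\le2r_j$. We obtain

$$G_w(X)\le(1+s^{-2})\Psi_T+O\Big(\big(\sqrt{\Psi_T}+r_0J_0\big)\ln K+sW\big(J_0+\ln(1+\Psi_T)\big)+\frac{r_0}{KT}\sum_t\frac1{p_{k_t}}\Big).$$

By (4), Jensen's inequality and Lemmas 2 and 6,

$$\mathbb E\Psi_T\le C^*(L+\mathbf 1)\le C^*(L)+W\le2WT/K .$$

Likewise $\mathbb EJ_0\le1+\ln(K(T+1))$ and $\mathbb E\sum_t1/p_{k_t}\le2KT$. Take expectations, apply Jensen's inequality to the square root and the logarithm, and use $W\le K\le T$. This gives

$$\mathbb ER_T=O\Big(\frac{WT}{Ks^2}+\sqrt{\frac{WT}K}\ln K+r_0\ln K\ln T+sW\ln T\Big).$$

Substituting $s$ and $r_0$ completes the proof. ∎

## F Proof of Theorem 3

In both parts the costs are drawn independently across rounds, before the game starts. A lower bound on the average regret then holds for some fixed sequence.

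**Part 1.** Put

$$n=\lfloor m/2\rfloor,\qquad\rho=\frac{m-n}{K-n},\qquad\mu=\frac\rho2,\qquad\varepsilon=\frac1{20}\sqrt{\frac n{\mu T}} .$$

Then $m/3\le n\le m/2$, $m/(4K)\le\mu\le1/2$ and $\varepsilon\le1/2$. Let $y$ equal $1$ on the first $n$ arms and $\rho$ on the others. Its components are at most $1$ and sum to $m$, so $y\in P$.

The last $K-n$ arms always cost $1/2$. In environment $0$, the first $n$ arms have independent Bernoulli costs with mean $\mu(1+\varepsilon)$. Environment $j\in[n]$ differs only in that arm $j$ has mean $\mu(1-\varepsilon)$. Let $T_j$ be the number of pulls of arm $j$.

In environment $0$, equation (1) and Lemma 2(3) with $\alpha=y/m$ give

$$\mathbb E_0N(X)\ge\mu T+\mu\varepsilon\sum_{j\le n}\mathbb E_0T_j,\qquad\mathbb E_0C^*(L)\le\mu T\Big(1+\frac{\varepsilon n}m\Big)\le\mu T\Big(1+\frac\varepsilon2\Big).$$

If $\sum_{j\le n}\mathbb E_0T_j\ge3T/4$, the expected regret is at least $\mu\varepsilon T/4$.

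Otherwise some $j\le n$ has $\mathbb E_0T_j\le3T/(4n)$. For Bernoulli distributions, $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. By the chain rule, the divergence between the observed histories in environments $0$ and $j$ is at most

$$\frac{3T}{4n}\cdot16\mu\varepsilon^2=0.03 .$$

Pinsker's inequality bounds their total variation distance by $1/8$, so $\mathbb E_jT_j\le7T/8$. Moreover,

$$\mathbb E_jN(X)\ge\mu T-\mu\varepsilon\,\mathbb E_jT_j,\qquad\mathbb E_jC^*(L)\le\mathbb E_jL_j=\mu(1-\varepsilon)T .$$

In either case, some environment has expected regret at least

$$\frac{\mu\varepsilon T}8=\frac{\sqrt{n\mu T}}{160}\ge\frac m{560}\sqrt{\frac TK}.$$

**Part 2.** Put $\rho=(W-1)/(K-1)\le1$, $\mu=\rho/2$ and $y=(1,\rho,\dots,\rho)$. The weights are non-increasing, so $1+(j-1)\rho\le W_j$ for every $j\in[K]$. Thus $y\in P$.

Let arm $1$ have Bernoulli costs with mean $\mu$, and let all other arms cost $1/2$. Then $y_k\,\mathbb E\ell_k^{(t)}=\mu$ for every arm. By (1), every learner has $\mathbb EG_w(X)\ge\mu T$, even with fractional play and full information.

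Put $B=L_1-\mu T$. Using arm $1$ alone gives $C^*(L)\le\mu T+B$. Lemma 2(3) with $\alpha=y/W$ gives $C^*(L)\le\mu T+B/W$. Since $\mathbb EB=0$, the expected regret is at least

$$-\mathbb E\min\{B,B/W\}=\tfrac12(1-1/W)\,\mathbb E|B|\ge\tfrac18\,\mathbb E|B| .$$

The variance of $B$ is $\sigma^2=T\mu(1-\mu)\ge WT/(16K)\ge1/12$. Hence $\mathbb EB^4\le3\sigma^4+\sigma^2\le15\sigma^4$. Hölder's inequality gives $\mathbb E|B|\ge\sigma^3/(\mathbb EB^4)^{1/2}\ge\sigma/4$. The expected regret is therefore at least $\sigma/32\ge\frac1{128}\sqrt{WT/K}$. ∎
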